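# Low-Rank Matrix Decomposition with Arbitrary Non-Uniform Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a rank-$r$ matrix when each entry has its own known probability $P_{ij}\le 1/2$ of being replaced, independently, by an adversarial value. The array $P$ is arbitrary. The factors of the matrix are random, with independent isotropic rows of squared norm at most $\mu r$. We give entry $(i,j)$ the capacity $(1-2P_{ij})^2$ and consider the connectivity of the resulting graph on the $n$ rows and columns. If this connectivity is at least $(2\mu r\log n)^K$, for a universal constant $K$, then fewer than $n$ weighted convex programs, solved exactly, recover the whole matrix with high probability. No expansion, regularity or bound on the condition number is needed. In particular, such random matrices can be completed from every sufficiently connected set of entries. We also show that connectivity of order $r^2$ is needed in the worst case, and that one program with the plain nuclear norm can fail for every choice of entry weights even when the connectivity is linear in $n$.

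## 1. Introduction

Separating a low-rank matrix from gross errors is the basic step in robust PCA, robust matrix completion and convex graph clustering. The entries of the data are seldom equally trustworthy. Some are measured well, some poorly and some not at all, and it is often known in advance which are which.

Chen, Lim & Xu (2014) model this situation for graph clustering by an array $P$ of error probabilities, with $P_{ij}=1/2$ standing for an unobserved pair. They show that a weighted convex program succeeds when the average of $(1-2P_{ij})^2$ is large enough. They draw $P$ with i.i.d. entries, because some arrays make recovery impossible, and they name general matrix decomposition as an open direction. We take up both points at once:

*For which arrays $P$ can a low-rank matrix be efficiently separated from its errors?*

An average cannot answer this question. The reliable entries may follow a band, or form dense blocks joined by a few entries, or do both at many scales. A region with reliable entries determines its factors only up to an invertible $r\times r$ matrix, and these matrices have to be aligned through the noisy entries between regions.

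**Our contributions:**

We show that for matrices with independent, bounded, isotropic factor rows, it is enough that $P$ has no bottleneck. We define a connectivity $\kappa(P)$, in which removing a row or column costs $1$ and removing an entry costs $(1-2P_{ij})^2$. Our main theorem gives exact recovery once $\kappa(P)$ exceeds a fixed power of $\mu r\log n$. The error probabilities may approach $1/2$, and the adversary may choose the corrupted values after seeing all the randomness.

The algorithm solves a sequence of weighted programs. Their supports and weights are computed from $P$ alone, and the weight of an entry depends on its position in the whole array. We show that entry weights in a single nuclear-norm program do not suffice. We also give two information-theoretic lower bounds on the connectivity. Our exponent $K$ is large and we do not compute it, so the upper and lower bounds do not match.

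### 1.1. Related Work

**Matrix decomposition:** The standard guarantees assume either uniformly random errors and erasures, or few bad entries in each row and column (Candès et al., 2011; Chandrasekaran et al., 2011; Chen et al., 2013). Zhang, Zhou & Liang (2015) allow the corruption probability to vary, but require a minimum reliability of every entry. In our setting almost all entries may be useless, and their positions are arbitrary.

**Completion from non-uniform patterns:** Efficient exact methods are known for patterns with a large spectral gap (Bhojanapalli & Jain, 2014) and for chains of overlapping fully observed blocks (Bishop & Yu, 2014). Semi-random completion (Cheng & Ge, 2018; Kelner et al., 2024) treats patterns that contain a uniform random sample. These works allow deterministic matrices, which we do not. General patterns are well understood at rank one (Cosse & Demanet, 2021; Fattahi & Sojoudi, 2020), where the entries along a path determine the entry joining its ends. The worst-case problem is conditionally hard even for incoherent matrices (Hardt et al., 2014).

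**Connectivity and rigidity:** The closest structural result is due to Garamvölgyi, Jackson, Jordán & Villányi (2025). They prove that a generic rank-$r$ matrix is uniquely determined by any noiseless pattern of connectivity $O(r^3)$, with a suitable constant. This follows work on graph rigidity by Lovász & Yemini (1982) and Villányi (2025). Their theorem concerns uniqueness. We know of no earlier efficient completion method for $r\ge2$ that needs only connectivity, even without corruptions.

**Recovery on general graphs:** For binary labels, Abbe et al. (2014) and Bello & Honorio (2019) analyze a semidefinite program under expansion assumptions. Guruswami et al. (2023) split an arbitrary graph into expanders and solve such a program on each one. We borrow that idea. We also use the degree-weighted nuclear norm of Srebro & Salakhutdinov (2010), and the view of solved regions as bodies from rigidity theory. Our main estimate adapts the golfing scheme of Gross (2011). Since our pattern is not random, the scheme draws its fresh randomness from the factors.

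## 2. Problem Setup and Algorithms

### 2.1. Model

Let $I$ and $J$ be the sets of rows and columns, let $V=I\sqcup J$, and let $n=|V|\ge3$. The unknown matrix is
$$M_{ij}=u_i^\top\Theta v_j .$$
Here $\Theta$ is a fixed unknown invertible $r\times r$ matrix. The vectors $u_i,v_j\in\mathbb R^r$ are independent, not necessarily identically distributed, and satisfy
$$\mathbb E\,u_iu_i^\top=\mathbb E\,v_jv_j^\top=I_r,\qquad |u_i|^2,\ |v_j|^2\le\mu r. \tag{1}$$
Random sign vectors, uniform vectors on the sphere of radius $\sqrt r$, and scaled cluster indicators $\sqrt r\,e_k$ with $k$ uniform all satisfy (1) with $\mu=1$.

Fix $P\in[0,1/2]^{I\times J}$. Independently of each other and of the factors, let $\xi_{ij}=-1$ with probability $P_{ij}$ and $\xi_{ij}=1$ otherwise. We observe a matrix $A$ with $A_{ij}=M_{ij}$ whenever $\xi_{ij}=1$. An adversary who knows everything chooses the other entries. The algorithm is given $A$, $P$, $r$ and $\mu$. It never reads an entry with $P_{ij}=1/2$, so such entries may be missing.

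Put $\gamma_{ij}=1-2P_{ij}$ and $c_{ij}=\gamma_{ij}^2$. For disjoint $S,S'\subset V$, let $c(S,S')$ be the sum of $c_{ij}$ over the entries with one index in each set. The **connectivity** of $P$ is
$$\kappa(P)=\min\big\{|T|+c(S,S'):\ V=S\sqcup T\sqcup S',\ S\ne\emptyset,\ S'\neq\emptyset\big\}. \tag{2}$$

### 2.2. Our Algorithm

With $K_0$ a universal constant, set
$$L=2\mu r\log n,\qquad D=\lceil L^{K_0}\rceil,\qquad s=2^{11}D^2,\qquad \varphi=\frac1{128\log_2^2n}.$$

The algorithm maintains a partition of $V$ into singletons and **bodies**, where a body has at least $s$ indices. For the rows and columns of a body it stores vectors $\tilde u_i,\tilde v_j$. The invariant is
$$\tilde u_i=G^\top u_i,\qquad \tilde v_j=G^{-1}\Theta v_j, \tag{3}$$
for some invertible $G$ that depends on the body. Initially all parts are singletons. The algorithm repeats the following steps until one part remains, and then outputs $(\langle\tilde u_i,\tilde v_j\rangle)_{ij}$.

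**Absorbing a singleton.** Suppose a singleton row $a$ and a body $x$ satisfy $c(\{a\},x)\ge D$. Add $a$ to $x$, and let $\tilde u_a$ minimize
$$\sum_{b\in x\cap J}\gamma_{ab}\,|A_{ab}-\langle h,\tilde v_b\rangle| \tag{4}$$
over $h\in\mathbb R^r$. Singleton columns are treated in the same way.

**Solving a piece.** If no singleton can be absorbed, the algorithm selects a submatrix of the following kind.

**Definition 1.** A *piece* consists of disjoint sets of rows (left nodes), disjoint sets of columns (right nodes), and weights $0\le w_{ab}\le c_{ab}$ between their indices. Each node is either a *single*, which is one index, or a *block*, which is a subset of a body. Write $d_a>0$ and $d_x$ for the total weight at an index $a$ and at a node $x$. We require:

- **(P1)** the normalized Laplacian of the weighted graph on the nodes has second eigenvalue at least $\varphi$;
- **(P2)** $w(a,y)\le d_y/D$ for every index $a$ and every node $y$ on the opposite side;
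- **(P3)** $d_a\le d_x/D$ for every index $a$ of a block $x$;
- **(P4)** $d_x\ge D$ for every node $x$.

The piece *involves* the singletons that are among its singles and the bodies that contain one of its blocks.

Let $\mathcal L$ be the space of functions $f$ on the rows of the piece that have the form $f_a=\langle\tilde u_a,h_x\rangle$ on each left block $x$, for some $h_x\in\mathbb R^r$. There is no restriction on singles. Define $\mathcal R$ on the columns likewise. The algorithm solves
$$\min_{X\in\mathcal L\otimes\mathcal R}\ \sum_{w_{ab}>0}\frac{w_{ab}}{\gamma_{ab}}\,|A_{ab}-X_{ab}|+\frac1{2\mu r}\Big\|\big(\sqrt{d_a}\,X_{ab}\sqrt{d_b}\big)_{ab}\Big\|_* , \tag{5}$$
where $\mathcal L\otimes\mathcal R$ consists of the matrices with columns in $\mathcal L$ and rows in $\mathcal R$.

It then computes a rank-$r$ factorization of the solution. For each involved body, it finds the change of basis that carries the stored vectors of one of its blocks to the new factors, and applies this change to the whole body. Finally it merges all involved parts.

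## 3. Theoretical Guarantees

### 3.1. Main Theorem

**Theorem 1.** *There are universal constants $K_0$ and $K$ such that the following holds under the model of Section 2.1. If*
$$\kappa(P)\ge(2\mu r\log n)^K, \tag{6}$$
*then with probability at least $1-n^{-10}$ the algorithm outputs $M$, whatever values the adversary chooses. It solves at most $n-1$ programs of the form (4) or (5).*

**Remark 1.** Program (4) is linear and program (5) is semidefinite, and both have polynomial size. The remaining work consists of polynomially many maximum-flow and linear-algebra computations. We assume that all of these are carried out exactly, and we do not analyze rounding errors.

The theorem follows from three lemmas, proved in Appendices A and B. Each assumes (6).

**Lemma 1.** *Suppose the partition has at least two parts and no singleton can be absorbed. Then one can compute from $P$ and the partition a piece that involves at least two parts, whose union has at least $s$ indices.*

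**Lemma 2.** *Fix a singleton and a body as in (4). With probability at least $1-n^{-30}$, whenever (3) holds, the unique minimizer of (4) extends (3) to the new index.*

**Lemma 3.** *Fix a piece. With probability at least $1-n^{-30}$, whenever (3) holds, the restriction of $M$ is the unique solution of (5). Moreover it has rank $r$, and the factor vectors of every block span $\mathbb R^r$.*

*Proof of Theorem 1.* The sequence of partitions and pieces depends only on $P$, $r$ and $\mu$. Each step reduces the number of parts, so there are at most $n-1$ steps. Take a union bound over the events in Lemmas 2 and 3.

Any two rank factorizations of a rank-$r$ matrix differ by an invertible matrix. Hence the factorization of the solution of (5) has the form (3). Each block spans $\mathbb R^r$, so it determines the change of basis for its body. Thus (3) persists, and at the end it gives $M$. ∎

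The main work is in Lemma 3. A natural dual certificate for (5) has entries $w_{ab}\langle u_a,v_b\rangle$, but it satisfies the optimality equations only approximately. We need a correction that is small in every entry, although the piece may expand poorly. We build it by passing the residual through fresh batches of rows and columns. After averaging, the residual evolves as a lazy random walk on the nodes, and it vanishes as the walk mixes.

### 3.2. Lower Bounds

In this subsection $\Theta=I_r$, the factor vectors are uniform on the sphere of radius $\sqrt r$, and $|I|,|J|\ge r$. The proofs are in Appendix C.

**Theorem 2.**

*(a) For every $P$ with $\kappa(P)<r/2$, there is an adversary against which every estimator fails with probability at least $\frac14e^{-2\kappa(P)}$.*

*(b) For every integer $m<r(r-1)/2$, there is an array $P$ with $\kappa(P)\ge m$, and an adversary, against which every estimator fails with probability at least $1/2$.*

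By (a), the success probability in Theorem 1 requires $\kappa(P)\ge\min\{r/2,\ 5\log n-1\}$ for *every* array. By (b), no condition on $\kappa(P)$ alone can be weaker than order $r^2$.

The direct analogue of the program of Chen, Lim & Xu (2014) is
$$\min_X\ \sum_{i,j}B_{ij}|A_{ij}-X_{ij}|+\lambda\|X\|_*. \tag{7}$$
It cannot replace our algorithm.

**Proposition 1.** *Fix $r$. For $n\to\infty$ along multiples of $20$, there are arrays with $\kappa(P)\ge n/20$ and an adversary with the following property. For any $B\ge0$ and $\lambda>0$ chosen from $P$, the matrix $M$ fails to minimize (7) with probability at least $1/2-o(1)$.*

### 3.3. Consequences

#### 3.3.1. Partial Observations

**Corollary 1.** *Assume (1). Suppose the observed entries form a $k$-vertex-connected bipartite graph on $V$, and each is independently corrupted with probability $p<1/2$. If $(1-2p)^2k\ge(2\mu r\log n)^K$, then $M$ is recovered with probability at least $1-n^{-10}$.*

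*Proof.* Removing $T$ leaves a $(k-|T|)$-edge-connected graph, so $\kappa(P)\ge(1-2p)^2k$. ∎

For $p=0$ this is an algorithmic counterpart of the uniqueness theorem of Garamvölgyi et al. (2025), for random factors and at a higher connectivity.

#### 3.3.2. Independent Uncertainties

When $P$ has i.i.d. entries, the connectivity is controlled by the same average that appears in Chen, Lim & Xu (2014).

**Corollary 2.** *Assume (1). Let $|I|=|J|=N$, let the $P_{ij}$ be i.i.d. and independent of the factors, and put $\bar c=\mathbb E(1-2P_{ij})^2$. If $N\bar c\ge8(2\mu r\log n)^K$, then $M$ is recovered with probability at least $1-2n^{-10}$.*

*Proof.* A set $S$ with $|S|\le N$ is joined to its complement by at least $|S|N/2$ entries. By Chernoff's bound and a union bound, with probability at least $1-n^{-10}$ all such sets satisfy $c(S,V\setminus S)\ge|S|N\bar c/4$.

Take a partition in (2) with $|S|\le|S'|$ and $|T|<N\bar c/8$. Then $c(S,S')\ge|S|(N\bar c/4-|T|)\ge N\bar c/8$. Hence $\kappa(P)\ge N\bar c/8$. ∎

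## 4. Conclusion

For matrices with independent, bounded, isotropic factor rows, a known array of error probabilities permits exact decomposition as soon as its connectivity is a fixed power of $\mu r\log n$. It would be interesting to know whether connectivity $r^2\,\mathrm{polylog}\,n$ suffices when $\mu$ is bounded, and whether a single convex program with a different penalty achieves the same guarantee.

## Appendix A. Proofs of Lemmas 1 and 2

Put $\rho=\sqrt{\mu r}$ and take $K=3K_0+25$. Since $L\ge2$, condition (6) gives
$$n\ge\kappa(P)\ge2^{22}D^3=2^{11}Ds.$$

### A.1. Proof of Lemma 1

We first record a standard decomposition. *Suppose a graph on at most $n$ nodes has total weight $\omega_0>0$, and its nodes have positive thresholds whose sum is at most $\omega_0/4$. Then some induced subgraph satisfies (P1) and has every degree at least its threshold.*

To find it, maintain a family of disjoint node sets, starting with the whole graph. Delete any node whose degree within its set is below its threshold. If a set violates (P1), Cheeger's inequality gives a sweep cut of weight at most $\sqrt{2\varphi}=1/(8\log_2n)$ times the volume of either side. Split the set along this cut.

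Deletions lose weight at most $\omega_0/4$. Charge each split to the side with fewer nodes. A node is charged at most $\log_2n$ times, so splits lose at most $2\omega_0\sqrt{2\varphi}\log_2n=\omega_0/4$. Some set therefore survives.

Now let $N$ be the number of parts. We let certain parts *send* weight from their own indices to indices outside them.

*Case 1: at least half of the parts are singletons.* Each singleton sends weight $c_{ab}$ along each of its entries, for a total of at least $\kappa(P)$. Put $h=16s$.

*Case 2: more than half of the parts are bodies.* There are then at least two bodies. Each body $x$ sends a maximum flow to $V\setminus x$, with capacity $1$ on every index and capacity $c_{ab}$ on every entry. A cut of this network has value
$$|T_1|+|T_2|+c\big(x\setminus T_1,\ (V\setminus x)\setminus T_2\big),\qquad T_1\subset x,\quad T_2\subset V\setminus x.$$
If one of the two remaining sets is empty, this is at least $s$. Otherwise it is at least $\kappa(P)\ge s$. So each body sends at least $s$. Put $h=16D$.

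In both cases each sending part sends at least $128Dh$. By symmetry assume that rows send at least half of the total, and discard what columns send. The remaining weight is $\omega_0\ge32NDh$.

The sending rows of each part form one left node. It is a single in Case 1 and a block in Case 2. Call a column a *hub* if it receives weight at least $h$. Hubs and singleton columns are right singles. The other columns are grouped into blocks according to their bodies.

Give singles the threshold $h/16$ and blocks the threshold $Dh$. The thresholds of the hubs sum to at most $\omega_0/16$. There are at most $2N$ other nodes, and their thresholds sum to at most $2NDh\le\omega_0/16$. Apply the decomposition, and drop indices of zero weight. This gives (P1) and (P4).

An index of a left block has weight at most $1$, and an index of a right block has weight less than $h$. This gives (P3).

For (P2), the weight between an index and an opposite node is at most $1$, with one exception: a left single and a right block in Case 1. That weight is less than $D$, since nothing can be absorbed, while the block has degree at least $Dh\ge D^2$.

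Finally we count the involved parts. In Case 1 a right single has degree at least $s$ and receives at most $1$ from each left single. A right block has degree at least $Ds$ and receives less than $D$ from each. So at least $s$ singletons are involved.

In Case 2 the left nodes belong to distinct bodies. If there is only one left node, then no right node is a single, because it would have degree at most $1$. The right nodes then belong to other bodies. So at least two bodies are involved. ∎

### A.2. Proof of Lemma 2

For every real number $X$ and any choice of the adversary,
$$|A_{ab}-X|-|A_{ab}-M_{ab}|\ge\xi_{ab}\,|X-M_{ab}|. \tag{8}$$
It therefore suffices to prove that $\sum_b\gamma_{ab}\xi_{ab}|\langle h,v_b\rangle|>0$ for all unit vectors $h$.

By (1), $\mathbb E|\langle h,v_b\rangle|\ge1/\rho$. Put $c_0=\sum_b\gamma_{ab}^2\ge D$. By Hoeffding's inequality, the sum is at least $c_0/(2\rho)$ except with probability $\exp(-c_0/(8\rho^4))$.

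The sum is $n\rho$-Lipschitz in $h$. A union bound over a net of mesh $1/(4n\rho^2)$, which has at most $(12n\rho^2)^r$ points, finishes the proof when $K_0$ is large. ∎

## Appendix B. Proof of Lemma 3

### B.1. Notation and Tools

By (3), the spaces $\mathcal L$ and $\mathcal R$ are unchanged if we define them using $u_a,v_b$ in place of the stored vectors. After rotating the $u$'s and the $v$'s, we may assume that $\Theta$ is positive diagonal.

Put $\varepsilon=1/D$ and $q=\lceil L^{K_1}\rceil$. The letter $C$ denotes universal constants that do not depend on $K_0$ or $K_1$. We write $a\lesssim b$ for $a\le L^Cb$. We choose $K_1$ large and then $K_0$ much larger. In particular, every quantity $L^Cq^C$ below is at most $n$.

"With high probability" (w.h.p.) means with failure probability at most $n^{-100}$. We use fewer than $n^{20}$ such events.

Let $\omega=\sum w_{ab}$, and put
$$\pi_{ab}=w_{ab}/\omega,\qquad p_a=d_a/\omega,\qquad m_x=d_x/\omega.$$
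Then $m_x\ge n^{-2}$, and summing (P2) over $y$ gives $p_a\le\varepsilon$. Functions on either side carry the norm $\|f\|^2=\sum p_af_a^2$. In this appendix $\|\cdot\|_*$ is the nuclear norm for these inner products, and $\|\Delta\|_1=\sum\pi_{ab}|\Delta_{ab}|$. Cauchy–Schwarz, applied to each term of a singular value decomposition, gives $\|\Delta\|_1\le\|\Delta\|_*$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $k_1\times k_2$ matrices $X_j$ of norm at most $R$,
$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge t\Big)\le(k_1+k_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big),$$
where $v$ is the larger of $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$.

We also use McDiarmid's inequality in the following form. Let $t$ be a probability distribution on entries. Let $Y_{ab}$ be matrices of size at most $r\times r$ with $\|Y_{ab}\|_F\le y$. Suppose each $Y_{ab}$ is a function of independent variables attached to $a$ and $b$, and depends only on indices whose marginal under $t$ is at most $\varepsilon$. Then w.h.p.
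$$\Big\|\sum t_{ab}(Y_{ab}-\mathbb EY_{ab})\Big\|_F\lesssim y\sqrt\varepsilon. \tag{9}$$
Indeed, for each coordinate the squared bounded differences sum to at most $8y^2\varepsilon$.

By (9), w.h.p. the matrices
$$\Sigma_1=\sum_ap_au_au_a^\top,\qquad \Sigma_2=\sum_bp_bv_bv_b^\top,\qquad \Sigma_x=\sum_{a\in x}\frac{p_a}{m_x}u_au_a^\top\quad(x\text{ a left block}),$$
and their analogues for right blocks, are all within $L^C\sqrt\varepsilon$ of $I_r$. This proves the last sentence of Lemma 3. It also gives, for $f\in\mathcal L$ and any node $x\ni a$,
$$|f_a|\le\frac{2\rho}{\sqrt{m_x}}\Big(\sum_{a'\in x}p_{a'}f_{a'}^2\Big)^{1/2}, \tag{10}$$
and likewise for $\mathcal R$.

### B.2. A Spectral Bound

**Lemma 4.** *W.h.p., for all $f\in\mathcal L$ and $g\in\mathcal R$,*
$$\Big|\sum_{a,b}(\pi_{ab}-p_ap_b)\langle u_a,v_b\rangle f_ag_b\Big|\le(1-\varphi/2)\|f\|\|g\|.$$

*Proof.* We first prove a one-sided statement. Let $\Gamma_a$ be fixed linear maps into $\mathbb R^r$ from a Euclidean space of dimension at most $n^2$. Suppose that
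$$\|\Gamma_a\|^2\lesssim\varepsilon p_a,\qquad \Big\|\sum_a\Gamma_a^\top\Gamma_a/p_a\Big\|\lesssim1. \tag{11}$$
Put $\Gamma_x=\sum_{a\in x}\Gamma_a$ and $\sigma^2=\|\sum_x\Gamma_x^\top\Gamma_x/m_x\|$. Note that $\sigma\lesssim1$ by Cauchy–Schwarz. We claim that w.h.p., for all $f\in\mathcal L$ and all $z$,
$$\Big|\sum_af_a\langle u_a,\Gamma_az\rangle\Big|\le(\sigma+L^C\varepsilon^{1/4})\,\|f\|\,|z|. \tag{12}$$

Let $\hat f$ have the component $\sqrt{p_a}f_a$ at a single $a$, and the component $\sqrt{m_x}h_x$ at a block $x$ on which $f_a=\langle u_a,h_x\rangle$. Then $|\hat f|\le(1+L^C\sqrt\varepsilon)\|f\|$. The sum in (12) equals $\langle\hat f,z'+Ez\rangle$, where:

- $z'$ has the components $\langle u_a,\Gamma_az\rangle/\sqrt{p_a}$ at singles and $\Gamma_xz/\sqrt{m_x}$ at blocks;
- $E$ has the component $\sum_{a\in x}(u_au_a^\top-I_r)\Gamma_a/\sqrt{m_x}$ at each block $x$, and vanishes at singles.

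For singles, the matrices $\Gamma_a^\top u_au_a^\top\Gamma_a/p_a$ are independent and positive semidefinite, with norm $\lesssim\varepsilon$ and mean $\Gamma_a^\top\Gamma_a/p_a$. Their sum has variance parameter $\lesssim\varepsilon$. Bernstein's inequality gives $|z'|^2\le(\sigma^2+L^C\sqrt\varepsilon)|z|^2$.

The summands of $E$ are independent and centered, with norm $\lesssim\sqrt\varepsilon$. Its two variance parameters are at most
$$\rho^4\max_x\sum_{a\in x}\frac{\|\Gamma_a\|^2}{m_x}\qquad\text{and}\qquad\rho^4\Big\|\sum_{x\text{ block}}\sum_{a\in x}\frac{\Gamma_a^\top\Gamma_a}{m_x}\Big\|.$$
Both are $\lesssim\varepsilon$, by (11) and (P3). So $\|E\|\lesssim\sqrt\varepsilon$, which proves (12).

Put $k_{ab}=\pi_{ab}-p_ap_b$. First apply (12) on the right side. Let $z=(z_x)$ have one $\mathbb R^r$ component for each left node, and take $\Gamma_bz=\sum_xk(x,b)z_x/\sqrt{m_x}$. By (P2),
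$$\|\Gamma_b\|^2\le\sum_x\pi(x,b)^2/m_x\le\varepsilon p_b.$$
The second condition in (11) holds because centered conditional expectation is a contraction in $L^2$. Here $\sigma\le1-\varphi$ by (P1).

Now condition on the $v$'s, and apply (12) on the left with $\Gamma_ag=\sum_bk_{ab}g_bv_b$ for $g\in\mathcal R$. The first application says exactly that the new $\sigma$ is at most $1-\varphi+L^C\varepsilon^{1/4}$. The second condition in (11) holds with bound $\rho^2$, again by contraction. For the first condition, (10) gives
$$\|\Gamma_a\|^2\le4\rho^4\sum_y\frac{(\pi(a,y)+p_am_y)^2}{m_y}\le16\rho^4\varepsilon p_a.$$
The lemma follows, since $L^C\varepsilon^{1/4}\le\varphi/2$. ∎

### B.3. Routing the Residual

**Tangent matrices.** A *parameter* $\theta=(\theta_x)$ assigns a vector in $\mathbb R^r$ to each single and an $r\times r$ matrix to each block. For a row $a\in x$, put $\alpha_a=\theta_x$ if $x$ is a single, and $\alpha_a=\theta_x^\top u_a$ if $x$ is a block. For a column $b\in y$, put $\beta_b=\theta_y$ or $\beta_b=\theta_yv_b$ in the same two cases. Let $\mathcal T$ be the space of matrices
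$$\Delta(\theta)_{ab}=\langle\alpha_a,v_b\rangle-\langle u_a,\beta_b\rangle .$$
For any $r\times r$ matrix $E$, the choice $\alpha_a=E^\top u_a$, $\beta_b=Ev_b$ gives $\Delta(\theta)=0$. We call it a *change of basis*.

Every $\Delta\in\mathcal T$ has a parameter with
$$\max_x\|\theta_x\|_F\lesssim\|\Delta\|_\infty. \tag{13}$$
To see this, subtract a change of basis so that $\sum_ap_au_a\alpha_a^\top=0$. Then $\Sigma_1\beta_b=-\sum_ap_a\Delta_{ab}u_a$, which bounds $\beta_b$. Next,
$$\Sigma_2\alpha_a=\sum_bp_b\big(\Delta_{ab}+\langle u_a,\beta_b\rangle\big)v_b,$$
which bounds $\alpha_a$. The matrices $\theta_x$ of the blocks are then bounded by inverting $\Sigma_x$.

**Loads.** A *load* is a linear functional $\ell(\theta)=\sum_x\langle\ell_x,\theta_x\rangle$. Its *size* is
$$\|\ell\|=\max\Big\{\max_{x\text{ block}}\frac{\|\ell_x\|_F}{m_x},\ \max_{x\text{ single}}\frac{|\ell_x|}{q\,m_x}\Big\}.$$
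Its *density* $\sigma_x$ is the $r\times r$ matrix $\ell_x/m_x$ at a block, $u_a\ell_x^\top/m_x$ at a left single $x=\{a\}$, and $\ell_xv_b^\top/m_x$ at a right single $x=\{b\}$.

A matrix $Z$ defines the load $\ell_Z(\theta)=\langle Z,\Delta(\theta)\rangle$, where $\langle Z,\Delta\rangle=\sum Z_{ab}\Delta_{ab}$. This load vanishes on changes of basis, which means that
$$\sum_xm_x\sigma_x=0. \tag{14}$$

**Colors.** For the analysis only, give each index an independent uniform color in $[q]$, and give each entry an independent uniform sign $\zeta_{ab}$.

Call a random matrix $Z$ *local* if there are fixed colors $i,j$ with two properties. First, $Z$ is supported on rows of color $i$ and columns of color $j$. Second, $Z$ is determined by the signs together with the identities, colors and factor vectors of the indices of these two colors.

**Lemma 5.** *W.h.p., $\|\Delta\|_\infty\le2n^4\|\Delta\|_1$ for all $\Delta\in\mathcal T$. For each local $Z$, w.h.p.*
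$$|\langle Z,\Delta\rangle|\lesssim q^3\|\ell_Z\|\,\|\Delta\|_1\qquad\text{for all }\Delta\in\mathcal T.$$

*Proof.*

**Step 1: the random walk.** Let $Q_{xy}=w(x,y)/d_x$ be the walk on the nodes, and let $\bar Q=(I+Q)/2$. For a matrix-valued function $F$ on the nodes with $\sum_xm_xF_x=0$, put
$$\|F\|_\infty=\max_x\|F_x\|_F,\qquad\|F\|_\bullet=\sum_{t\ge0}\|\bar Q^tF\|_\infty.$$
By (P1) and $m_x\ge n^{-2}$, we have $\|\bar Q^tF\|_\infty\le\min\{1,\,2n(1-\varphi/2)^t\}\|F\|_\infty$. So for some $\tau=C\log n/\varphi$,
$$\|F\|_\bullet\le\tau\|F\|_\infty,\qquad\|\bar QF\|_\bullet=\|F\|_\bullet-\|F\|_\infty. \tag{15}$$

Let $\pi^x$ be $\pi$ conditioned on the entries at the node $x$. The *test distributions* are $\pi^x$ for blocks $x$, and $\sum_xQ_{zx}\pi^x$ for all nodes $z$. By (P2) and (P3), all their index marginals are at most $\varepsilon$. For a single $x$, the marginals of $\pi^x$ on the opposite side are at most $\varepsilon$.

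By (9), w.h.p. the coloring has two properties:

- every test distribution gives each pair of colors mass at most $2/q^2$;
- for every single $x$, the distribution $\pi^x$ gives each color on the opposite side mass at most $2/q$.

**Step 2: one round.** Begin with $\ell=\ell_Z$, and expose the signs and the indices of colors $i$ and $j$, together with their vectors. Each round exposes one more color. We expose at most $t_*=C\tau\log n\lesssim1$ colors in total, and $t_*\le q/2$. Throughout, $\ell$ is determined by what has been exposed, vanishes on unexposed singles, and satisfies (14).

Suppose $q'$ colors remain. Put $\chi_a=q'$ if $a$ has the next color, and $\chi_a=0$ otherwise. Let $\Xi_a=\chi_au_au_a^\top$ for rows and $\Xi_b=\chi_bv_bv_b^\top$ for columns. Given the past, these matrices are independent and have norm at most $q\rho^2$. Their mean is $I_r$ at unexposed indices, and they vanish at exposed indices.

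For a row $a\in x$ and a column $b\in y$, define
$$\psi_a=\begin{cases}\ell_x/m_x&x\text{ a single},\\ \chi_a\ell_x^\top u_a/m_x&x\text{ a block},\end{cases}\qquad\psi_b=\begin{cases}\ell_y/m_y&y\text{ a single},\\ \chi_b\ell_yv_b/m_y&y\text{ a block}.\end{cases}$$
Set
$$W_{ab}=\pi_{ab}\big(\chi_b\langle\psi_a,v_b\rangle-\chi_a\langle u_a,\psi_b\rangle\big),\qquad\ell'=\ell-\tfrac12\ell_W.$$
The new load has the three properties just listed, and
$$|W_{ab}|\le2q^2\rho^2\|\ell\|\,\pi_{ab}. \tag{16}$$

Put $Y_a=u_a\psi_a^\top$ and $Y_b=\psi_bv_b^\top$. Thus $Y_a=\sigma_x$ at a single and $Y_a=\Xi_a\sigma_x$ in a block. Likewise $Y_b=\sigma_y$ or $Y_b=\sigma_y\Xi_b$. A direct computation shows that the density of $\ell_W$ at a node $x$ is
$$\pm\sum_{a,b}\pi^x_{ab}\,(Y_a\Xi_b-\Xi_aY_b), \tag{17}$$
with the sign $+$ on the left and $-$ on the right.

Let $t$ be a test distribution, and let $x(a)$ be the node containing $a$. We claim that w.h.p.
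$$\Big\|\sum t_{ab}Y_a\Xi_b-\sum t_{ab}\sigma_{x(a)}\Big\|_F\le\eta\|\ell\|,\qquad\eta:=L^C\big(1/q+q^2\sqrt\varepsilon\big). \tag{18}$$
By (9), the first sum is within $L^Cq^2\sqrt\varepsilon\|\ell\|$ of its conditional mean. That mean differs from the second sum only through two kinds of entries:

- Entries with $a$ in a block and with $a$ or $b$ exposed. These have mass at most $4t_*/q$ and density at most $\|\ell\|$.
- Entries with $a$ an exposed single and $b$ exposed. These have mass at most $2t_*^2/q^2$ and density at most $q\rho\|\ell\|$.

This proves (18). The same bound holds with the sides exchanged.

Put $F=Q\sigma$. For a left single $x=\{a\}$, the same argument, using the second property of the coloring, gives
$$\Big\|\sum_b\pi^x_{ab}\Xi_b-I_r\Big\|\le\eta,\qquad\Big\|\sum_b\pi^x_{ab}Y_b-F_x\Big\|_F\le\eta\|\ell\|. \tag{19}$$
Again the same holds on the right. We choose $K_1$ and then $K_0$ so that $\eta\le1/(12\rho\tau)$.

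**Step 3: progress in one round.** At a block $x$, (17) and (18) give
$$\big\|\sigma'_x-\tfrac12(\sigma_x+F_x)\big\|_F\le\eta\|\ell\|.$$
At a left single $x=\{a\}$,
$$\frac{\ell'_x}{m_x}=\Big(I_r-\frac12\sum_b\pi^x_{ab}\Xi_b\Big)\frac{\ell_x}{m_x}+\frac{\chi_a}2\Big(\sum_b\pi^x_{ab}Y_b\Big)^{\!\top}u_a,$$
and right singles are symmetric. With (19), these facts give the first inequality in
$$\|\ell'\|\le\tfrac23\|\ell\|+\rho\|F\|_\infty,\qquad\|F'-\bar QF\|_\infty\le\eta\|\ell\|, \tag{20}$$
where $F'=Q\sigma'$.

For the second inequality, average (17) against $Q_{zx}$ and apply (18) to $\sum_xQ_{zx}\pi^x$. The result is within $2\eta\|\ell\|$ of $F_z-(QF)_z$.

By (14), both $F$ and $F'$ have mean zero. Let $\Psi=\|F\|_\bullet+\|\ell\|/(2\rho)$. By (15) and (20),
$$\Psi'\le\Psi-\tfrac12\|F\|_\infty-\Big(\frac1{6\rho}-\tau\eta\Big)\|\ell\|\le\Big(1-\frac1{6\tau}\Big)\Psi .$$

**Step 4: summing the rounds.** Initially $\Psi\lesssim q\|\ell_Z\|$. Hence the sizes of the successive loads sum to $\lesssim q\|\ell_Z\|$. After $C\tau\log n$ rounds, the size is at most $n^{-12}\|\ell_Z\|$.

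Sum (16) over the rounds, and bound the last load using (13). For every $\Delta\in\mathcal T$ this gives
$$|\langle Z,\Delta\rangle|\le L^Cq^3\|\ell_Z\|\,\|\Delta\|_1+n^{-11}\|\ell_Z\|\,\|\Delta\|_\infty. \tag{21}$$

Apply (21) to each matrix $Z=e_ae_b^\top\mathbf 1\{a,b\text{ have colors }i,j\}$. These are local, and their loads have size at most $\rho^2n^2\le n^3$. We obtain $\|\Delta\|_\infty\le n^4\|\Delta\|_1+n^{-8}\|\Delta\|_\infty$, which proves the first claim. Substituting it into (21) proves the second. ∎

### B.4. Optimality of the True Matrix

For $\Delta\in\mathcal L\otimes\mathcal R$, let $\Delta_\perp$ be obtained by projecting its columns orthogonally to the $r$ coordinate functions of $u$, and its rows orthogonally to those of $v$. Then $\Delta_\perp\in\mathcal L\otimes\mathcal R$ and $\Delta_{\mathcal T}:=\Delta-\Delta_\perp\in\mathcal T$. Put
$$\|\Delta\|_\diamond=\|\Delta\|_1+\|\Delta_\perp\|_*.$$
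Then $\|\Delta_{\mathcal T}\|_1\le\|\Delta\|_\diamond$, and $\|\cdot\|_\diamond$ is a norm by Lemma 5. Below, $\delta$ denotes a quantity of the form $L^Cq^5\sqrt\varepsilon$.

**The nuclear norm.** Put $D_k=\Sigma_k^{1/2}$, and let $D_1\Theta D_2=OH$ be the polar decomposition. The standard subgradient inequality at $M$ reads
$$\|M+\Delta\|_*\ge\|M\|_*+\langle S,\Delta\rangle+\|\Delta_\perp\|_*,$$
where $S_{ab}=p_ap_b\,u_a^\top G_0v_b$ and $G_0=D_1^{-1}OD_2^{-1}$.

We show that $G_0$ is close to $I_r$ for any $\Theta$, by the argument of Li (1997). The identities $\Theta D_2=D_1^{-1}OH$ and $\Theta D_1O=D_2^{-1}H$ give
$$\Theta(O-I_r)+(O-I_r)H=\Theta E_1+E_2H,$$
where
$$E_1=(D_2-I_r)-(D_1-I_r)O,\qquad E_2=(D_2^{-1}-I_r)-(D_1^{-1}-I_r)O.$$
Use an eigenbasis of $\Theta$ on the left and an eigenbasis of $H$ on the right. Each entry of $O-I_r$ is then a convex combination of the corresponding entries of $E_1$ and $E_2$. Hence $\|G_0-I_r\|_F\lesssim\sqrt\varepsilon$.

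Let $W^0_{ab}=\pi_{ab}\langle u_a,v_b\rangle$. Then
$$(S-W^0)_{ab}=(p_ap_b-\pi_{ab})\langle u_a,v_b\rangle+p_ap_b\,u_a^\top(G_0-I_r)v_b .$$

Split the first term into $q^2$ local matrices according to the colors $i,j$ of $a,b$. Write $\mathbf 1_i(a)$ for the indicator that $a$ has color $i$. For each of these matrices, the load divided by $m_x$ is
$$\mathbf 1_i(a)\sum_b(p_b-\pi^x_{ab})\mathbf 1_j(b)\,v_bv_b^\top u_a$$
at a left single $x=\{a\}$, and
$$\sum_{a\in x}\sum_b\Big(\frac{p_ap_b}{m_x}-\pi^x_{ab}\Big)\mathbf 1_i(a)\mathbf 1_j(b)\,u_au_a^\top v_bv_b^\top$$
at a left block $x$. Each is a difference of two averages with the same mean, and the right side is symmetric. By (9), these loads have size $\lesssim\sqrt\varepsilon$.

In the second term, expand $G_0-I_r$ in the standard basis and split by colors. This gives $r^2q^2$ local matrices whose loads have size at most $\rho^4$, with coefficients $\lesssim\sqrt\varepsilon$. Lemma 5 therefore yields
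$$|\langle S-W^0,\Delta_{\mathcal T}\rangle|\le\delta\|\Delta\|_\diamond .$$

We also have $\langle S,\Delta_\perp\rangle=0$ and $|\langle W^0,\Delta\rangle|\le\rho^2\|\Delta\|_1$. Since $\sum p_ap_b\langle u_a,v_b\rangle(\Delta_\perp)_{ab}=0$, Lemma 4 gives
$$|\langle W^0,\Delta_\perp\rangle|\le(1-\varphi/2)\|\Delta_\perp\|_*.$$
Writing $\langle S,\Delta\rangle=\langle W^0,\Delta\rangle-\langle W^0,\Delta_\perp\rangle+\langle S-W^0,\Delta_{\mathcal T}\rangle$, we conclude that
$$\|M+\Delta\|_*-\|M\|_*\ge-\rho^2\|\Delta\|_1+\frac\varphi2\|\Delta_\perp\|_*-\delta\|\Delta\|_\diamond. \tag{22}$$

**The corruptions.** Put $B_{ab}=w_{ab}/\gamma_{ab}$ when $w_{ab}>0$, and $B_{ab}=0$ otherwise. Then $B_{ab}^2\le w_{ab}$. Let $Z_{ab}=B_{ab}\zeta_{ab}/\omega$, and define
$$\Phi=\sup\{|\langle Z,\Delta\rangle|:\ \Delta\in\mathcal L\otimes\mathcal R,\ \|\Delta\|_\diamond\le1\}.$$

At a node $x$ we have $\sum Z_{ab}^2\le m_x/\omega\le\varepsilon m_x^2$, by (P4). Split $Z$ into $q^2$ local matrices. By Bernstein's inequality in the signs, each has a load of size $\lesssim\sqrt\varepsilon$. Lemma 5 gives $|\langle Z,\Delta_{\mathcal T}\rangle|\le\delta\|\Delta\|_\diamond$.

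As a bilinear form on $\mathcal L\times\mathcal R$, the matrix $Z$ is a Rademacher series. The spaces $\mathcal L$ and $\mathcal R$ are orthogonal sums over the nodes. By (10), the variance parameter of the series is therefore at most $16\rho^4\max_y1/(\omega m_y)\le16\rho^4\varepsilon$, and each summand has norm at most the square root of this bound. Hence $|\langle Z,\Delta_\perp\rangle|\lesssim\sqrt\varepsilon\|\Delta_\perp\|_*$.

Thus $\Phi\le\delta$ with probability at least $1-n^{-80}$. The variable $\Phi$ does not depend on the colors. So for factor vectors outside an event of probability $n^{-40}$, we have $\mathbb P_\zeta(\Phi>\delta)\le n^{-40}$. Fix such vectors.

We now use three standard facts from Ledoux & Talagrand (1991, Theorem 4.7, Lemma 6.3 and Theorem 4.12). In each, $\|\cdot\|_{(k)}$ is the $L^k$ norm and $k\ge2$.

1. Any norm $\Phi$ of a Rademacher sum satisfies $\|\Phi\|_{(k)}\le C\sqrt k\,\|\Phi\|_{(2)}$.
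2. The $L^k$ norm of the supremum of a centered sum of independent terms is at most twice that of the same sum with the uncentered terms multiplied by independent signs.
3. Replacing the coordinates of a Rademacher process by their absolute values increases the $L^k$ norm of its absolute supremum by a factor of at most $2$.

The first fact with $k=4$ and the Paley–Zygmund inequality give $\|\Phi\|_{(2)}\le2\delta$. Since $\mathbb E\xi_{ab}=\gamma_{ab}$, the three facts together give
$$\Big\|\sup_{\|\Delta\|_\diamond\le1}\Big|\frac1\omega\sum B_{ab}(\xi_{ab}-\gamma_{ab})|\Delta_{ab}|\Big|\ \Big\|_{(k)}\le4\|\Phi\|_{(k)}\le C\sqrt k\,\delta .$$
Take $k=\lceil100\log n\rceil$ and apply Markov's inequality. After enlarging $\delta$, w.h.p. every $\Delta\in\mathcal L\otimes\mathcal R$ satisfies
$$\frac1\omega\sum B_{ab}\xi_{ab}|\Delta_{ab}|\ge\|\Delta\|_1-\delta\|\Delta\|_\diamond. \tag{23}$$

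**Conclusion.** The matrix $M$ is feasible for (5). Divide the objective by $\omega$. By (8), (22) and (23), its value at $M+\Delta$ exceeds its value at $M$ by at least
$$\frac12\|\Delta\|_1+\frac\varphi{4\rho^2}\|\Delta_\perp\|_*-2\delta\|\Delta\|_\diamond\ \ge\ \Big(\frac\varphi{4\rho^2}-2\delta\Big)\|\Delta\|_\diamond .$$
For $K_0$ large, this is positive whenever $\Delta\ne0$. The events used do not involve the corrupted values, and their failure probabilities sum to at most $n^{-30}$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 2(a)

Take a minimizer in (2) with $|S|\le|S'|$. At most $2c(S,S')$ entries between $S$ and $S'$ have $c_{ij}\ge1/2$. Form $T^+$ by adding their endpoints in $S'$ to $T$. Then $|T^+|\le2\kappa(P)<r$. Also $S'\setminus T^+\ne\emptyset$, because $|S'|\ge r-|T|/2>2c(S,S')$.

Choose a unit vector orthogonal to all factor vectors of $T^+$, as a function of those vectors. Reflect every factor vector of $S$ in the hyperplane orthogonal to it. This map is an involution and preserves the law of the factors. The resulting matrix $M'$ differs from $M$ only between $S$ and $S'\setminus T^+$. There is at least one such entry, because the complete bipartite graph on $V\setminus T^+$ is connected. So $M'\ne M$ almost surely.

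Let the adversary write $M'_{ij}$ in each corrupted entry. Given the unordered pair of configurations, both are equally likely. The two laws of $A$ have squared Bhattacharyya coefficient
$$\prod4P_{ij}(1-P_{ij})=\prod(1-c_{ij})\ge e^{-2\kappa(P)}.$$
The products run over the entries where $M$ and $M'$ differ, all of which have $c_{ij}<1/2$. The error probability of any test is at least a quarter of this quantity. ∎

### C.2. Proofs of Theorem 2(b) and Proposition 1

Split $I=I_1\sqcup I_2$ and $J=J_1\sqcup J_2$ into sets of size at least $\max\{m,r\}$. Put $P=0$ on $I_1\times J_1$, on $I_2\times J_2$, and on $m$ entries of $I_1\times J_2$ in distinct rows and columns. Put $P=1/2$ elsewhere.

Removing fewer than $m$ indices and entries leaves each diagonal block connected and leaves one of the $m$ joining entries. Hence $\kappa(P)\ge m$.

*Theorem 2(b).* Multiply all factor vectors of $I_2\cup J_2$ by a Haar-distributed orthogonal matrix $O$. This preserves their law. Given the original vectors, the noiseless entries depend on $O$ through a polynomial map into $\mathbb R^m$.

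The orthogonal group has dimension $r(r-1)/2>m$. Outside a null set the map has locally constant rank, so in local coordinates it is a projection with fibers of positive dimension. The conditional law of $O$ given its image therefore has no atoms.

Draw $O'$ independently from this conditional law, and let $M'$ be the corresponding matrix. The pair $(M,M')$ is exchangeable, and $M\ne M'$ almost surely. Let the adversary write the entries of $M'$. The two matrices differ only where $P_{ij}=1/2$. So, given the unordered pair, $A$ has the same law whichever matrix is the true one. Every estimator thus fails with probability at least $1/2$. ∎

*Proposition 1.* Take $|I_1|=|J_2|=N$, $|I_2|=|J_1|=4N$ and $m=N/2$, so that $n=10N$. Let $X$ agree with $M$ where $P=0$ and vanish elsewhere. By the law of large numbers and $|M_{ij}|\le r$, with probability $1-o(1)$,
$$\|M\|_*=(5+o(1))Nr,\qquad\|X\|_*\le(4+o(1))Nr+mr<\|M\|_*.$$

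Let the adversary write $0$ in every corrupted entry. The weighted loss of $X$ minus that of $M$ is then $\sum_{P_{ij}=1/2}B_{ij}\xi_{ij}|M_{ij}|$. Given $M$, this variable is symmetric about zero, so it is nonpositive with probability at least $1/2$. On both events together, $X$ has a strictly smaller objective than $M$ in (7). ∎
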